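\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bg}{\bar\gamma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Incremental ADMM on a Hamiltonian Cycle Needs $\kappa^{3/5}$ Rounds: Tight Bounds, Divergence and an Optimal Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental ADMM (I-ADMM) solves a decentralized learning problem by passing one token around a Hamiltonian cycle. Classical ADMM converges on convex problems for every penalty, and needs $O(\sqrt\kappa)$ iterations per digit of accuracy when the condition number is $\kappa$. We show that I-ADMM loses both properties, and we determine its worst-case complexity up to absolute constants for every network size $N\ge3$. With dual step size $\gamma\in[1/\kappa,1]$ and the best penalty and proximal weight, it needs $\Theta(\sqrt{\kappa/\gamma}+\kappa\gamma^2)$ rounds per digit. This is $\Theta(\kappa)$ for the standard choice $\gamma=1$ and $\Theta(\kappa^{3/5})$ under optimal tuning. The obstruction is an instability: for large $\kappa$, the standard method with the textbook penalty diverges on a ridge regression in four variables. We also prove that the linearized method with a momentum token, which was proposed for decentralized reinforcement learning, needs $\Omega(\kappa)$ rounds for all values of its parameters. Finally, we give an extrapolated variant with the same token and storage as I-ADMM. It converges on convex problems for every penalty and attains the optimal $O(\sqrt\kappa)$ rounds.
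\end{abstract}

\section{Introduction}

\subsection{Background}
In decentralized learning at the network edge, $N$ agents with private losses $f_i$ cooperate to solve
\begin{equation}\label{eq:p}
\min_{\theta\in\mathbb R^m}\ \sum_{i=0}^{N-1}f_i(\theta).
\end{equation}
Transmissions are often the scarce resource. Incremental versions of the alternating direction method of multipliers (ADMM) therefore use only one agent and one link per iteration. A token visits the agents along a random walk \cite{walkman} or along a Hamiltonian cycle \cite{iadmm}, and the latter method is called I-ADMM. Lei, Ye, Xiao, Skoglund and Han \cite{source} combine I-ADMM with a dual step size, a proximal term, linearization and a second token that carries momentum. They apply the resulting method, asI-ADMM, to reinforcement learning (RL).

The reason given for building on ADMM is that it converges faster than gradient descent. For synchronous ADMM this is a theorem. If the losses are $\mu$-strongly convex and $L$-smooth, the penalty $\rho=\sqrt{\mu L}$ gives accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, where $\kappa=L/\mu$, and every other positive penalty also gives convergence \cite{dengyin,giselsson}. This paper asks how much of that advantage is left when the agents act one at a time around a cycle.

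\subsection{Related Work}
The constant-parameter guarantees for these methods are derived from descent of the augmented Lagrangian, which requires a penalty or a proximal weight of order at least $L$. Reference \cite{hlr} proves convergence under essentially cyclic updates with such a penalty. References \cite{walkman,iadmm} assume $\rho\ge2L+2$, and the linear rate in \cite{walkman} is restricted to least squares. The linearized methods in \cite{coded,source} are analyzed with a dual step size of at least $4N$, or with diminishing steps. To our knowledge, it was not known whether convex problems need a large penalty, or whether any tuning accelerates these methods.

Several related results concern other algorithms. Randomized coordinate forms of ADMM converge for all penalties \cite{iutzeler,combettes}. So do the ring splittings of \cite{malitsky,simi}, in which two agents play special roles. The direct multi-block extension of ADMM can diverge \cite{chyy}. That method updates the multiplier once per sweep, and on the consensus formulation used here it reduces to the convergent two-block ADMM. For coordinate descent, \cite{sunye} shows a gap between cyclic and random orders that grows with the number of coordinates. The gap found here grows with $\kappa$ and occurs with three agents.

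Our upper bound for I-ADMM uses the circle criterion \cite{zames} with exponential weights, following the control-theoretic analysis of algorithms in \cite{lessard,nishihara}. Examples with root-of-unity symmetry were used against the heavy-ball method in \cite{goujaud}. One step in our analysis of momentum borrows the conformal mapping argument for gain margins from \cite{tannenbaum}.

\subsection{Contributions}
We call $N$ consecutive iterations a round. Our results are as follows.
\begin{itemize}
\item We locate the stability boundary of I-ADMM. With dual step size $\gamma\le1$ and no proximal term, a penalty of order at least $\gamma^2L$ is necessary and sufficient for convergence on all strongly convex $L$-smooth problems.
\item We prove matching bounds of order $\sqrt{\kappa/\gamma}+\kappa\gamma^2$ on the number of rounds. Optimally tuned I-ADMM thus needs $\Theta(\kappa^{3/5})$ rounds, strictly between gradient descent and synchronous ADMM.
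\item We prove that asI-ADMM needs $\Omega(\kappa)$ rounds for every momentum weight, even with exact gradients and identical losses.
\item We give an extrapolated I-ADMM that keeps the cycle and the single token. It converges for every penalty, also on nonsmooth convex problems, and needs $O(\sqrt\kappa)$ rounds.
\end{itemize}

Section \ref{sec:main} determines the complexity of the existing methods, and Section \ref{sec:fix} shows how to recover acceleration. Section \ref{sec:num} gives a numerical example and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

We write $\jj=\sqrt{-1}$, and $\norm\cdot$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are also absolute, so none of them depends on $N$ or on the parameters of a method. We set
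\[
a=\frac{N-1}{2N},\qquad b=\frac{N+1}{2N},\qquad \omega=e^{-2\pi\jj/N},\qquad \bg=\min(\gamma,1).
\]

\section{Problem Formulation and Complexity of Incremental ADMM}\label{sec:main}

\subsection{The Learning Problem with Incremental ADMM}
\begin{assumption}\label{as:cycle}
There are $N\ge3$ agents, and the active agent at iteration $k\ge0$ is $i_k=k\bmod N$.
\end{assumption}
\begin{assumption}\label{as:f}
Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu\ge2$.
\end{assumption}
Let $\theta^*$ solve \eqref{eq:p}, and put $g_i^*=\nabla f_i(\theta^*)$. If $\Delta x$ is the difference of two points and $\Delta g$ is the difference of the gradients of $f_i$ there, then \cite[Thm.~2.1.12]{nesterov}
\begin{equation}\label{eq:coco}
(L+\mu)\langle\Delta g,\Delta x\rangle\ge\mu L\norm{\Delta x}^2+\norm{\Delta g}^2 .
\end{equation}

I-ADMM has a penalty $\rho>0$, a dual step size $\gamma>0$ and a proximal weight $\tau\ge0$. All variables start at zero. At iteration $k$, agent $i=i_k$ receives the token $z^k$ and computes
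\begin{subequations}\label{eq:iadmm}
\begin{align}
\theta_i^{k+1}&=\arg\min_\theta\ f_i(\theta)+\frac\rho2\norm{z^k-\theta+\lambda_i^k/\rho}^2+\frac\tau2\norm{\theta-\theta_i^k}^2,\label{eq:primal}\\
\lambda_i^{k+1}&=\lambda_i^k+\rho\gamma(z^k-\theta_i^{k+1}),\\
z^{k+1}&=z^k+\frac1N\big[(\theta_i^{k+1}-\lambda_i^{k+1}/\rho)-(\theta_i^k-\lambda_i^k/\rho)\big].
\end{align}
\end{subequations}
The other agents keep their variables. The standard method \cite{iadmm} has $\gamma=1$ and $\tau=0$.

In asI-ADMM, the term $f_i(\theta)$ in \eqref{eq:primal} is replaced by $\langle\phi^{k+1},\theta\rangle$, where the momentum token is
\begin{equation}\label{eq:mom}
\phi^{k+1}=\eta\phi^k+(1-\eta)\nabla f_i(\theta_i^k),\qquad\phi^0=0 .
\end{equation}
We give this method exact gradients and a constant weight $\eta\in[0,1)$. Remark \ref{rem:adaptive} treats the adaptive weight of \cite{source}.

Let $x_k=\theta_{i_k}^{k+1}$ be the point computed at iteration $k$. For a method with given parameters, define
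\begin{equation}\label{eq:T}
r=\sup\ \limsup_{k\to\infty}\norm{x_k-\theta^*}^{N/k},\qquad
T=\begin{cases}1/(1-r),&r<1,\\ \infty,&r\ge1.\end{cases}
\end{equation}
The supremum is over all losses satisfying Assumption \ref{as:f}, in all dimensions. Thus $r$ is the worst-case contraction factor per round. As $\epsilon\to0$, accuracy $\epsilon$ costs on the order of $T\log(1/\epsilon)$ rounds, each of $N$ transmissions.

\subsection{Convergence Analysis}
Every agent applies the same rule, so the linear part of \eqref{eq:iadmm} is time invariant when indexed by $k$. Extend sequences by zero to $k<0$, and write $\hat x(q)=\sum_{k\ge0}x_kq^{-k}$. The updates are Lipschitz maps, so these series converge for large $|q|$. Define
\[
\xi=q^N,\qquad D=\xi-1,\qquad E=1-\xi^{-1},\qquad s=N(q-1),\qquad H=\frac1N\sum_{l=1}^Nq^{-l}=\frac Es .
\]

\begin{lemma}\label{lem:tf}
For I-ADMM, let $w_k=x_k$ and $K=G$. For asI-ADMM, let $w_k=x_{k-N}$ and $K=\Gamma$. Here
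\begin{equation}\label{eq:G}
G(q)=\rho\,\frac{(D+\gamma)(s-E)}{D\,(s+\gamma)}+\tau E,\qquad
\Gamma(q)=\xi\,P(q)\,G(q),\qquad P(q)=\frac{1-\eta/q}{1-\eta}.
\end{equation}
In both cases the gradients $g_k=\nabla f_{i_k}(w_k)$, $k\ge0$, satisfy $\hat g=-K\hat w$. Moreover, $K(1)=0$, and $K$ has a pole at every other $N$-th root of unity.
\end{lemma}
\begin{IEEEproof}
Put $u_k=\lambda_{i_k}^{k+1}/\rho$. Then \eqref{eq:iadmm} reads
\[
z^k=\frac1N\sum_{l=1}^N(x_{k-l}-u_{k-l}),\qquad u_k-u_{k-N}=\gamma(z^k-x_k),\qquad
g_k=\rho(u_{k-N}+z^k-x_k)-\tau(x_k-x_{k-N}).
\]
The first two equations give $\hat u=\gamma(\hat z-\hat x)/E$ and $\hat z-\hat x=-(s-E)\hat x/(s+\gamma)$. Since $\xi E=D$, the third gives $\hat g=-G\hat x$. For asI-ADMM, the left side of the third equation is $\phi^{k+1}$, whose transform is $\hat g/P$, and $\hat x=\xi\hat w$. Finally, $D$ has a simple zero at each $N$-th root of unity, while $s-E$ has a double zero at $q=1$ and is nonzero at the other roots.
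\end{IEEEproof}

For the lower bounds, identify $\mathbb R^4$ with $\mathbb C^2$ and consider the ridge regression losses
\begin{equation}\label{eq:test}
f_i(\theta',\theta'')=\frac\mu2\big(|\theta'|^2+|\theta''|^2\big)+\frac12\Big|\sqrt{h_0}\,\theta'+\sqrt{h_1}\,\omega^{-i}\theta''-1\Big|^2,
\qquad h_0,h_1\ge0,\quad h_0+h_1\le L-\mu .
\end{equation}
Their Hessians have eigenvalues $\mu$ and $\mu+h_0+h_1$, so Assumption \ref{as:f} holds. The second feature rotates once as the token goes around the cycle, which couples the frequencies $q$ and $\omega q$.

\begin{lemma}\label{lem:test}
Suppose that $q_0\ne0$, $q_0^N\neq1$, and $q_0$ is a zero of
\[
S(q)=1+\frac{h_0}{K(q)+\mu}+\frac{h_1}{K(\omega q)+\mu}.
\]
Then $\limsup_k\norm{x_k-\theta^*}^{N/k}\ge|q_0|^N$ for the losses \eqref{eq:test}. In particular, if $q_0\neq0$ and $K(q_0)\in[-L,-2\mu]$, then $r\ge|q_0|^N$.
\end{lemma}
\begin{IEEEproof}
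Let $y_k=\sqrt{h_0}\,w_k'+\sqrt{h_1}\,\omega^{-k}w_k''-1$ for $k\ge0$. The two components of the gradient are $g_k'=\mu w_k'+\sqrt{h_0}\,y_k$ and $g_k''=\mu w_k''+\sqrt{h_1}\,\omega^ky_k$. Lemma \ref{lem:tf} gives
\[
(K(q)+\mu)\hat w'(q)=-\sqrt{h_0}\,\hat y(q),\qquad (K(\omega q)+\mu)\hat w''(\omega q)=-\sqrt{h_1}\,\hat y(q).
\]
The transform of $\omega^{-k}w_k''$ is $\hat w''(\omega q)$. Hence $S(q)\hat y(q)=-q/(q-1)$.

If the claim failed, $y_k$ would be an $N$-periodic sequence plus a remainder bounded by a multiple of $\varrho^k$, for some $\varrho<|q_0|$. Then $\hat y$ would extend meromorphically to $|q|>\varrho$, with poles only at $N$-th roots of unity. Evaluating the identity at $q_0$ gives a contradiction.

For the last statement, take $h_1=0$ and $h_0=-K(q_0)-\mu$. Lemma \ref{lem:tf} shows that $q_0^N\ne1$.
\end{IEEEproof}

The next lemma describes $G$ near the two frequencies that matter.

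\begin{lemma}\label{lem:exp}
(a) Let $|\sigma|\le c$, and suppose that $\re\sigma\ge-\gamma/2$ or $|\sigma|\ge2\gamma$. Then $v=\gamma/(\sigma+\gamma)$ satisfies $|v|\le3$, and
\begin{equation}\label{eq:exp0}
G(e^{\sigma/N})=\tau(1-e^{-\sigma})+\rho b\sigma\Big[1-\Big(\frac12-\frac a3+av\Big)\sigma+O(|\sigma|^2)\Big]=(b\rho+\tau)\,\sigma\,\big(1+O(|\sigma|)\big).
\end{equation}
(b) There are real numbers $B=\Theta(\bg)$ and $\beta\in[c\bg,5\pi/6]$, depending only on $N$ and $\gamma$, such that for $0<|\sigma|\le c\bg$,
\begin{equation}\label{eq:exp1}
G(\omega e^{\sigma/N})=\frac{\rho Be^{-\jj\beta}}{\sigma}\big(1+O(|\sigma|/\bg)\big)+O(\tau|\sigma|).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:exp}.\end{IEEEproof}

Each frequency on its own produces a slowly decaying mode.

\begin{lemma}\label{lem:slow}
Both methods satisfy $T\ge c(\rho+\tau)/\mu$. If $\rho+\tau\le cL$, then I-ADMM also satisfies $T\ge cL/(\rho\bg)$.
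\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:slow}.\end{IEEEproof}

These two bounds alone would allow $T=O(\sqrt\kappa)$. The further obstruction is the angle $\beta$ in \eqref{eq:exp1}. Because of it, the phases of $G(q)$ and $G(\omega q)$ can differ by more than $\pi$ at a point with $|q|>1$. Positive weights $h_0,h_1$ can then make $S(q)$ vanish.

\begin{theorem}\label{thm:stab}
Under Assumptions \ref{as:cycle} and \ref{as:f}, I-ADMM has the following properties.
\begin{enumerate}
\item[(i)] If $\rho\ge C\mu/\bg^3$ and $\rho+\tau\le c\bg^2L$, then $\limsup_k\norm{x_k}^{1/k}>1$ for some losses of the form \eqref{eq:test}.
\item[(ii)] If $\tau=0$, $\gamma\le1$ and $\rho\ge C\gamma^2L$, then
\[
T\le C\Big(\frac\rho\mu+\frac{L}{\rho\gamma}+\frac1\gamma\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:stab}.\end{IEEEproof}

\begin{remark}
For the standard method, part (i) gives divergence for every $\rho\in[C\mu,cL]$. This range contains $\sqrt{\mu L}$ when $\kappa$ is large. The order of the penalty conditions in \cite{hlr,iadmm} therefore cannot be improved, even for convex quadratics. Choosing another Hamiltonian cycle does not help. Indeed, place the $N!$ relabelings of the example on disjoint blocks of coordinates. The iteration decouples over the blocks, so this single problem diverges for every ordering of the agents.
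\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:cycle} and \ref{as:f}, I-ADMM satisfies
\begin{equation}\label{eq:law}
\inf_{\rho>0,\ \tau\ge0}T=\Theta\Big(\sqrt{\kappa/\gamma}+\kappa\gamma^2\Big)\qquad\text{for }1/\kappa\le\gamma\le1,
\end{equation}
and $T\ge c\kappa$ for every other $\gamma>0$. Consequently,
\[
\inf_{\rho>0,\ \gamma>0,\ \tau\ge0}T=\Theta\big(\kappa^{3/5}\big).
\]
This order is attained with $\gamma=\kappa^{-1/5}$, $\rho=CL\kappa^{-2/5}$ and $\tau=0$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, take $\tau=0$ and $\rho=C\gamma^2L+\sqrt{\mu L/\gamma}$ in Theorem \ref{thm:stab}(ii). Then $\rho/\mu=C\kappa\gamma^2+\sqrt{\kappa/\gamma}$, and both $L/(\rho\gamma)$ and $1/\gamma$ are at most $\sqrt{\kappa/\gamma}$.

For the lower bound, suppose that $T<\infty$. If $\rho+\tau>cL$, Lemma \ref{lem:slow} gives $T\ge c\kappa$. Otherwise both bounds of that lemma apply, and their geometric mean gives $T\ge c\sqrt{\kappa/\bg}$. Also, one hypothesis of Theorem \ref{thm:stab}(i) must fail. If $\rho+\tau>c\bg^2L$, the first bound of Lemma \ref{lem:slow} gives $T\ge c\kappa\bg^2$. If $\rho<C\mu/\bg^3$, the second bound gives the same. In all cases,
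\[
T\ge c\min\big\{\kappa,\ \sqrt{\kappa/\bg}+\kappa\bg^2\big\}.
\]
The second entry is at most $2\kappa$ for $\gamma\in[1/\kappa,1]$ and at least $\kappa$ otherwise. Finally, the two terms in \eqref{eq:law} are monotone in opposite directions, and both equal $\kappa^{3/5}$ at $\gamma=\kappa^{-1/5}$.
\end{IEEEproof}

\subsection{The Momentum Token}
Heavy-ball momentum accelerates gradient descent on quadratics, so one may hope that \eqref{eq:mom} does the same when $\eta$ is close to $1$. It does not.

\begin{theorem}\label{thm:mom}
Under Assumptions \ref{as:cycle} and \ref{as:f}, asI-ADMM satisfies $T\ge c\kappa$ for all $\rho,\gamma>0$, $\tau\ge0$ and $\eta\in[0,1)$. This holds even if all agents have the same quadratic loss.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:mom}.\end{IEEEproof}

\begin{remark}\label{rem:adaptive}
The adaptive rule of \cite{source} uses a preset weight $\bar\eta$ whenever $\bar\eta\norm{\phi^k-\nabla f_i(\theta_i^k)}$ is below a fixed positive threshold. Scaling the target $1$ in \eqref{eq:test} scales the constant-weight trajectory. For a small enough target, the adaptive and constant-weight methods therefore agree up to any prescribed iteration. Hence any uniform bound $\norm{x_k-\theta^*}\le A\bar r^{\,k/N}\max_i\norm{\nabla f_i(0)}$ for the adaptive rule also holds on \eqref{eq:test} with $\eta=\bar\eta$. It must then have $\bar r\ge1-C/\kappa$.
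\end{remark}

\begin{remark}
The analysis in \cite{source} assumes bounded gradients and takes $\gamma>4N$ and $2\tau\ge L+\rho-1\ge L$. For odd $N$, these parameters make asI-ADMM diverge on an unconstrained quadratic. Indeed,
\[
-\Gamma(-1)\ge G(-1)=\rho\,\frac{(\gamma-2)(N+1)}{\gamma-2N}+2\tau>L .
\]
At $q=1-\gamma/N<-3$ we have $D+\gamma<0$, so $\Gamma(q)\to+\infty$ as $q$ decreases to this point. Thus $\Gamma(q_0)=-L$ for some $q_0<-1$, and Lemma \ref{lem:test} applies.
\end{remark}

\section{Recovering Acceleration}\label{sec:fix}
We first observe that the standard update is accelerated under random order. We then modify the update so that it is accelerated on the cycle. Put $\alpha=\min(\mu/\rho,\rho/L)<1$. By \eqref{eq:coco},
\begin{equation}\label{eq:alpha}
\frac2\rho\langle\Delta g,\Delta x\rangle\ge\alpha\Big(\norm{\Delta x}^2+\frac{\norm{\Delta g}^2}{\rho^2}\Big).
\end{equation}

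\subsection{Random Order}
The following is an instance of the usual argument for randomized coordinate updates \cite{iutzeler,combettes}. We include it for comparison.

\begin{proposition}\label{prop:rand}
Under Assumption \ref{as:f}, run \eqref{eq:iadmm} with $\gamma=1$, $\tau=0$ and independent uniform indices $i_k$. Then
$U_k=\sum_i(\norm{\theta_i^k-\theta^*}^2+\norm{\lambda_i^k-g_i^*}^2/\rho^2)$
satisfies $\mathbb EU_k\le(1-\alpha/(2N))^kU_0$.
\end{proposition}
\begin{IEEEproof}
Let $p_i=\theta_i^k-\theta^*$ and $d_i=(\lambda_i^k-g_i^*)/\rho$, with means $\bar p$ and $\bar d$. If agent $i$ is chosen, its new pair satisfies $p_i^++d_i^+=\bar p+d_i-\bar d$, and $\lambda_i^{k+1}=\nabla f_i(\theta_i^{k+1})$. By \eqref{eq:alpha},
\[
(1+\alpha)\sum_i\big(\norm{p_i^+}^2+\norm{d_i^+}^2\big)\le\sum_i\norm{\bar p+d_i-\bar d}^2=N\norm{\bar p}^2+\sum_i\norm{d_i-\bar d}^2\le U_k .
\]
The conditional expectation of $U_{k+1}$ is therefore at most $\big(1-\frac1N+\frac1{N(1+\alpha)}\big)U_k$.
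\end{IEEEproof}

With $\rho=\sqrt{\mu L}$, the same update thus needs $O(\sqrt\kappa)$ rounds in random order and can diverge in cyclic order.

\subsection{Extrapolated I-ADMM and Convergence Analysis}
Algorithm \ref{alg:e} makes two changes to the standard method. The token averages only the primal variables, and it enters the primal update with weight $1+b$.

\begin{algorithm}[h]
\caption{Extrapolated I-ADMM (eI-ADMM)}\label{alg:e}
\begin{algorithmic}[1]
\STATE \textbf{initialize} $\theta_i^0=\lambda_i^0=z^0=0$ for all $i$, and set $b=(N+1)/(2N)$;
\FOR{$k=0,1,\dots$}
\STATE agent $i=i_k$ \textbf{receives} $z^k$ and computes
\STATE \quad$\theta_i^{k+1}=\arg\min_\theta f_i(\theta)+\frac\rho2\norm{(1+b)z^k-\theta+\lambda_i^k/\rho}^2$;
\STATE \quad$\lambda_i^{k+1}=\lambda_i^k+\rho(z^k-\theta_i^{k+1})$;
\STATE agent $i$ \textbf{sends} $z^{k+1}=z^k+(\theta_i^{k+1}-\theta_i^k)/N$ to agent $i_{k+1}$;
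\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 4 produces the subgradient $g_k=\lambda_{i_k}^{k+1}+\rho bz^k\in\partial f_{i_k}(x_k)$. It satisfies
\[
g_k=g_{k-N}+\rho\big[z^k+b(z^k-z^{k-N})-x_k\big].
\]
The entries averaged in $z^k$ have a mean age of exactly $b$ rounds. The agent therefore uses the token extrapolated linearly to the present.

\begin{theorem}\label{thm:fix}
Let Assumption \ref{as:cycle} hold, and run Algorithm \ref{alg:e} with any $\rho>0$.
\begin{enumerate}
\item[(i)] Let the $f_i$ be closed, proper and convex, and suppose that $\sum_ig_i^*=0$ for some $\theta^*$ and $g_i^*\in\partial f_i(\theta^*)$. Then $x_k$ converges to a solution of \eqref{eq:p}, and
\[
\sum_{k\ge0}\Big[f_{i_k}(x_k)-f_{i_k}(\theta^*)-\langle g^*_{i_k},x_k-\theta^*\rangle+\frac\rho4\norm{x_k-z^k}^2\Big]\le\frac{\rho N}2\norm{\theta^*}^2+\frac1\rho\sum_i\norm{g_i^*}^2 .
\]
\item[(ii)] Under Assumption \ref{as:f}, $T\le C(\rho/\mu+L/\rho)$. In particular, $T\le C\sqrt\kappa$ for $\rho=\sqrt{\mu L}$.
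\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:fix}.\end{IEEEproof}

\begin{remark}
The resulting $O(N\sqrt\kappa\log(1/\epsilon))$ local solves match, for large $\kappa$ and small $\epsilon$, the lower bound of \cite{woodworth} for deterministic methods with gradient and proximal access. This order can also be reached by simulating synchronous ADMM on the cycle, with a leader and a token of two vectors. Theorem \ref{thm:fix} reaches it with one vector and the same rule at every agent. Thus the exponent $3/5$ is caused by the update \eqref{eq:iadmm} and is not forced by its communication pattern.
\end{remark}

The accelerated rate persists with mini-batches.

\begin{corollary}\label{cor:batch}
Let $f_i=\mathbb Ef_i(\cdot;\zeta)$, where every sample loss satisfies Assumption \ref{as:f} and $\mathbb E\norm{\nabla f_i(\theta^*;\zeta)-g_i^*}^2\le\varsigma^2$. In step 4, replace $f_i$ by the mean of $M$ fresh independent sample losses, and take $\rho=\sqrt{\mu L}$. Then, for $k\ge N$,
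\[
\frac1N\sum_i\mathbb E\norm{\theta_i^k-\theta^*}^2\le Ce^{-ck/(N\sqrt\kappa)}\Big(\norm{\theta^*}^2+\frac{\sum_i\norm{g_i^*}^2}{N\mu L}\Big)+\frac{C\varsigma^2}{\mu^2M}.
\]
\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:fix}.\end{IEEEproof}

\section{Numerical Example}\label{sec:num}
The following instance can be checked by hand. Take $N=3$, $\mu=10^{-4}$ and $L=10^4$, and run the standard method with $\rho=\sqrt{\mu L}=1$. Then
\[
G(q)=\frac{(q-1)(3q^2+2q+1)}{(q^2+q+1)(3q-2)} .
\]
At $q_0=1+0.01\jj$, we have $G(q_0)+\mu\approx0.000633+0.01998\jj$ and $G(\omega q_0)+\mu\approx-3.64-39.69\jj$. The equation $S(q_0)=0$ is a real linear system for $(h_0,h_1)$, with solution $h_0\approx0.334$ and $h_1\approx668$. By Lemma \ref{lem:test}, the error on \eqref{eq:test} has a mode that grows by the factor $|q_0|^3\approx1.00015$ per round.

The growth is slow and the problem is badly conditioned. Our worst-case results are therefore consistent with the good behavior of I-ADMM in the experiments of \cite{iadmm,source}.

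\section{Conclusions}\label{sec:con}
We have determined the worst-case complexity of I-ADMM with constant parameters, uniformly in the network size. The standard method needs $\Theta(\kappa)$ rounds, and the best dual step size lowers this to $\Theta(\kappa^{3/5})$. Linearization with a momentum token needs $\Omega(\kappa)$ rounds. Passing a primal token and correcting for its age restores both convergence for every penalty and the optimal $O(\sqrt\kappa)$ rounds. The lower bounds extend to any stochastic or nonconvex problem class that contains noiseless ridge regression. The upper bounds use convexity, and we make no claim about them for nonconvex policy optimization in RL.

\appendices

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}
(a) Let $q=e^{\sigma/N}$. Taylor expansion gives, uniformly in $N$,
\[
D=\sigma\Big(1+\frac\sigma2+O(|\sigma|^2)\Big),\qquad s-E=b\sigma^2\Big(1-\frac{2a}3\sigma+O(|\sigma|^2)\Big),\qquad D-s=a\sigma^2+O(|\sigma|^3).
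\]
Either hypothesis implies $|\sigma|\le2|\sigma+\gamma|$. Hence $|v|\le3$ and $s+\gamma=(\sigma+\gamma)(1+O(|\sigma|))$. It follows that
\[
\frac{D+\gamma}{s+\gamma}=1+\frac{D-s}{s+\gamma}=1+a(1-v)\sigma+O(|\sigma|^2).
\]
Substituting these expansions into \eqref{eq:G} gives \eqref{eq:exp0}.

(b) Let $s_*=N(\omega-1)$. Then $|s_*|=2N\sin(\pi/N)\in[5,2\pi]$. Since $N\ge3$, the number $1/s_*$ has argument $\pi/2+\pi/N\in(\pi/2,5\pi/6]$. Define $B>0$ and $\beta\in(0,5\pi/6]$ by
\[
\frac{e^{\jj\beta}}B=\frac1\gamma+\frac1{s_*}.
\]
The angle between the two summands is at most $5\pi/6$, so $1/B=\Theta(1/\gamma+1)$ and $B=\Theta(\bg)$. Also,
\[
\beta\ge\sin\beta=\frac{B\cos(\pi/N)}{|s_*|}\ge c\bg .
\]
At $q=\omega e^{\sigma/N}$ we have $\xi=e^\sigma$, $E=O(|\sigma|)$ and $s=s_*+O(|\sigma|)$. Moreover, $|s_*+\gamma|\ge|\im s_*|\ge2$. Therefore
\[
\frac{D+\gamma}D=\frac\gamma\sigma\big(1+O(|\sigma|/\bg)\big),\qquad\frac{s-E}{s+\gamma}=\frac{s_*}{s_*+\gamma}\big(1+O(|\sigma|)\big).
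\]
Since $\gamma s_*/(s_*+\gamma)=Be^{-\jj\beta}$, this proves \eqref{eq:exp1}.

\section{Proof of Lemma \ref{lem:slow}}\label{app:slow}
Put $n=\eta/(N(1-\eta))$, with $n=0$ for I-ADMM. Then
\begin{equation}\label{eq:P}
P(e^{\sigma/N})=1+nN(1-e^{-\sigma/N})=1+n\sigma\Big(1-\frac\sigma{2N}+O(|\sigma|^2)\Big).
\end{equation}
Let $p=\mu/(\rho+\tau)$. Since $T\ge1$, we may assume that $p$ is below a small absolute constant. Choose $R\in\{2^6p,2^{10}p,2^{14}p\}$ such that $R\notin(\gamma/2,2\gamma)$ and $nR\notin(1/4,4)$. This is possible because each condition excludes at most one candidate.

Lemma \ref{lem:exp}(a) applies on the circle $|\sigma|=R$. There, $G(e^{\sigma/N})$ winds once around zero and has modulus at least $(\rho+\tau)R/4$. The factors $\xi$ and $P$ are entire functions of $\sigma$ with modulus at least $1/2$ on the circle. So for either method, $K$ has winding number at least one and $|K|\ge(\rho+\tau)R/16\ge4\mu$. The function $K+2\mu$ has the same winding number. By the argument principle, it has a zero inside the circle. Lemma \ref{lem:test} gives $r\ge e^{-R}\ge1-2^{14}p$, which is the first bound.

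For the second bound, let $\sigma_1=-\rho Be^{-\jj\beta}/L$, so that $|\sigma_1|=\Theta(\rho\bg/L)$. On the disc $|\sigma-\sigma_1|\le|\sigma_1|/2$, equation \eqref{eq:exp1} gives
\[
\sigma\big(G(\omega e^{\sigma/N})+L\big)=L(\sigma-\sigma_1)+O\big((\rho+\tau)|\sigma_1|\big).
\]
If $\rho+\tau\le cL$, Rouch\'e's theorem provides a zero in the disc. Lemma \ref{lem:test} then gives $r\ge1-\frac32|\sigma_1|$.

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}
In each part, $t>0$ is a small absolute constant that is fixed last. The constants in the estimates do not depend on $t$.

\subsection{Divergence}
Assume that $\mu\le t^2\rho\bg^3$ and $\rho+\tau\le t^2\bg^2L$. Set
\[
\psi=\frac\pi2-\frac{5\beta}{12},\qquad\sigma=\frac{t\bg^2\rho}{\rho+\tau}\,e^{\jj\psi},\qquad q_0=e^{\sigma/N}.
\]
Since $0<\psi<\pi/2$, we have $|q_0|>1$. By Lemma \ref{lem:exp},
\[
K_0:=G(q_0)+\mu=(b\rho+\tau)\sigma(1+e_0),\qquad K_1:=G(\omega q_0)+\mu=\frac{\rho Be^{-\jj\beta}}\sigma(1+e_1),
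\]
where
\[
|e_0|\le C\Big(|\sigma|+\frac{\mu}{(\rho+\tau)|\sigma|}\Big)\le Ct\bg,\qquad
|e_1|\le\frac{C|\sigma|}{\bg}\Big(1+\frac{\tau|\sigma|}\rho+\frac\mu\rho\Big)\le Ct\bg .
\]
Because $\beta\ge c\bg$, both errors are at most $\beta/200$ for small $t$. Thus $K_0=|K_0|e^{\jj\psi_0}$ and $K_1=|K_1|e^{-\jj\psi_1}$, with
\[
|\psi_0-\psi|\le\beta/100,\qquad|\psi_1-\psi-\beta|\le\beta/100 .
\]
Using $\beta\le5\pi/6$, we obtain $\psi_0,\psi_1\in(0,\pi)$ and $\chi:=\psi_0+\psi_1-\pi\in[\beta/7,\beta/5]$. Define the positive weights
\[
h_0=\frac{|K_0|\sin\psi_1}{\sin\chi},\qquad h_1=\frac{|K_1|\sin\psi_0}{\sin\chi}.
\]
Then
\[
\frac{h_0}{K_0}+\frac{h_1}{K_1}=\frac{e^{-\jj\psi_0}\sin\psi_1+e^{\jj\psi_1}\sin\psi_0}{\sin\chi}=\frac{\sin(\psi_0+\psi_1)}{\sin\chi}=-1,
\]
so $S(q_0)=0$. Moreover, $\sin\chi\ge c\bg$ and $|K_0|+|K_1|\le C(\rho+\tau)/(t\bg)$. Hence, for small $t$,
\[
h_0+h_1\le\frac{C(\rho+\tau)}{t\bg^2}\le CtL\le\frac L2\le L-\mu .
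\]
Lemma \ref{lem:test} now proves part (i).

\subsection{Convergence}
Let $\tau=0$, $\gamma\le1$ and $\gamma^2L\le t\rho$. Set
\[
\delta=t\min\{\gamma,\ \mu/\rho,\ \rho\gamma/L\},\qquad\varrho=e^{-\delta/N}.
\]
We will show that $r\le e^{-\delta}$, which implies part (ii). The main step is the following claim. At every $q$ with $|q|\ge\varrho$ where $G$ is finite and nonzero,
\begin{equation}\label{eq:claim}
\re G(q)\ge-\frac\mu2\qquad\text{or}\qquad\re\frac1{G(q)}\ge-\frac1{2L}.
\end{equation}
Write $q=e^{\sigma/N}$ with $|\im\sigma|\le\pi N$, so that $\re\sigma\ge-\delta\ge-\gamma/2$. Put $Z=\rho/G$.

\emph{Step 1: small $\sigma$.} By \eqref{eq:exp0},
\[
bZ=\frac1\sigma+\frac12-\frac a3+av+O(|\sigma|).
\]
Here $\re v>0$ and $\frac12-\frac a3\ge\frac13$. So there is an absolute constant $\sigma_0\in(0,1)$ such that $\re(bZ)\ge-\delta/|\sigma|^2$ and $|G|\le2\rho b|\sigma|$ for $|\sigma|\le\sigma_0$. In this region,
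\[
\re G=|G|^2\re Z/\rho\ge-4\rho\delta\ge-\mu/2 .
\]

\emph{Step 2: a bound on $H$.} For $|\sigma|\ge\sigma_0$ we have $|s|\ge c\min(|\sigma|,N)\ge c$. We show that also $|H|\le1-c$ when $t$ is small enough.

Otherwise there is a sequence of pairs $(N,q)$ with $|s|\ge c$, $\liminf|q|^N\ge1$ and $\liminf|H|\ge1$. Since $H=E/s$ and $E$ is bounded, $s$ is bounded. Pass to a subsequence on which $s\to s_\infty\ne0$ and $N$ is either constant or tends to infinity. In the first case, $H$ tends to the mean of $N$ points of the closed unit disc that are not all equal. In the second case, $q^N\to e^{s_\infty}$, so $\re s_\infty\ge0$ and $H\to\int_0^1e^{-us_\infty}du$. Both limits have modulus less than $1$, a contradiction.

\emph{Step 3: the region $|\sigma|\ge\sigma_0$.} By \eqref{eq:G},
\[
Z=W\,\frac{1+\gamma/s}{1-H},\qquad W=\frac D{D+\gamma}.
\]
We have $|D+\gamma|=|\xi-(1-\gamma)|\ge\gamma-\delta\ge\gamma/2$, and hence $|W|\le3$. Let $D_0$ be a small absolute constant.

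Suppose first that $|D|\le D_0$. Since $|H|=|D|/|\xi s|\le C|D|$, Step 2 gives $|Z-W|\le C|W|(\gamma+|D|)$. Since $|D|\le|W|(D_0+\gamma)$, we obtain
\[
|Z-W|\le CD_0|W|^2+C\gamma|W|,
\]
with $C$ independent of $D_0$. Next, $2\re D=|\xi|^2-1-|D|^2\ge-2\delta-|D|^2$. Therefore
\[
\re W=\frac{|D|^2+\gamma\re D}{|D+\gamma|^2}\ge\frac{|W|^2}2-\frac{4\delta}\gamma .
\]
Fixing $D_0$ small enough gives
\[
\re Z\ge\frac{|W|^2}4-C\gamma|W|-\frac{4\delta}\gamma\ge-C^2\gamma^2-\frac{4\delta}\gamma .
\]

Suppose now that $|D|>D_0$. Then $|W-1|=\gamma|W|/|D|\le C\gamma$, so $Z=1/(1-H)+O(\gamma)$. As $|H|<1$, we have $\re\frac1{1-H}\ge\frac12$. Thus $\re Z\ge\frac12-C\gamma\ge-C^2\gamma^2/2$.

In both cases $\re Z\ge-Ct\rho/L\ge-\rho/(2L)$. This completes the proof of \eqref{eq:claim}.

\emph{Step 4: geometric decay.} Both inequalities in \eqref{eq:claim} fail on the open disc with diameter $[-2L,-\mu/2]$, so $G$ avoids this disc for $|q|\ge\varrho$. Let $\ell=(L+\mu)/2$. The avoided disc contains the open disc with center $-\ell$ and radius $L/2$. Hence $1/(G+\ell)$ is analytic and bounded by $2/L$ on $|q|\ge\varrho$, including at infinity. It is the transform of a causal filter. By causality and Parseval's identity, this filter has gain at most $2/L$ in each seminorm
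\[
\norm x_J=\Big(\sum_{k=0}^J\varrho^{-2k}\norm{x_k}^2\Big)^{1/2}.
\]
Let $d_k=x_k-x_{k-N}$ and $e_k=g_k-g_{k-N}-\ell d_k$. Lemma \ref{lem:tf} gives $\hat d=-\hat e/(G+\ell)$. By \eqref{eq:coco}, the map $\theta\mapsto\nabla f_i(\theta)-\ell\theta$ is $\frac{L-\mu}2$-Lipschitz. So $\norm{e_k}\le\frac{L-\mu}2\norm{d_k}$ for $k\ge N$. For $k<N$, the same bound holds with the extra term $\norm{\nabla f_k(0)}$. Therefore
\[
\norm d_J\le\frac2L\norm e_J\le\Big(1-\frac1\kappa\Big)\norm d_J+\frac{2e^\delta}L\Big(\sum_i\norm{\nabla f_i(0)}^2\Big)^{1/2}.
\]
This bounds $\norm d_J$ independently of $J$. Hence each $\theta_i^k$ converges to a limit $\theta_i^\infty$, with error bounded by a multiple of $\varrho^k$.

\emph{Step 5: the limit.} The transforms $\hat x$ and $\hat g$ now extend to $|q|>\varrho$, with at most simple poles at the $N$-th roots of unity. Up to nonzero factors, their residues are the discrete Fourier coefficients of $(\theta_i^\infty)_i$ and $(\nabla f_i(\theta_i^\infty))_i$.

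Since $\hat g=-G\hat x$ and $G$ has a pole at every root other than $1$, the function $\hat x$ has no pole at those roots. So all $\theta_i^\infty$ are equal. Since $G(1)=0$, the function $\hat g$ has no pole at $1$. So $\sum_i\nabla f_i(\theta_i^\infty)=0$. The common limit is therefore $\theta^*$, and $r\le e^{-\delta}$.

\section{Proof of Theorem \ref{thm:mom}}\label{app:mom}
We use Lemma \ref{lem:test} only with $h_1=0$, as does the first bound of Lemma \ref{lem:slow}. All agents then have the same loss.

Let $t$ be a small absolute constant. Since $T\ge1$, we may assume that $\kappa\ge4/t^2\ge36$. If $\rho+\tau\ge t^3L$, Lemma \ref{lem:slow} gives $T\ge c\kappa$. It remains to rule out that $\rho+\tau<t^3L$ and $T<\infty$. In that case, by Lemma \ref{lem:test}, $\Gamma$ omits the segment $[-L,-2\mu]$ on $|q|\ge1$.

\emph{Step 1: the momentum must be large.} The function $(\Gamma+2\mu)/(\Gamma+L)$ is analytic on $|q|>1$ and omits $(-\infty,0]$. Its principal square root $F$ has positive real part. At infinity, $\Gamma$ has a pole of order $N$, so $1-F$ has a zero of order at least $N$. The Schwarz lemma, in the variable $1/q$, gives
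\[
\Big|\frac{1-F(q)}{1+F(q)}\Big|\le|q|^{-N}.
\]
At $q=2^{1/N}$, where $\Gamma>0$, this yields $F\ge1/3$. Hence $\Gamma\ge(L-18\mu)/8\ge L/16$ there.

At the same point, $D=1$, $E=1/2$ and $\ln2\le s\le1$, so $G\le\rho+\tau$. Also $P\le1+n$ by \eqref{eq:P}. Thus $(1+n)(\rho+\tau)\ge L/32$. Put $A=b\rho+\tau$. For $t\le1/4$, we conclude that $nA\ge L/128$.

\emph{Step 2: large momentum is unstable.} Let $R=t\sqrt{L/(nA)}$. Then $R\le12t$. Also $nR^2=t^2L/A\ge1/t$, so $1/(nR)\le tR$. Consider the arc $\sigma=Re^{\jj\vartheta}$, $0\le\vartheta\le\pi/2$, on which $|q|=|e^{\sigma/N}|\ge1$. By \eqref{eq:P},
\[
P=n\sigma\Big(1-\frac\sigma{2N}+O(tR)\Big).
\]
Multiplying by $\xi=e^\sigma$ and by \eqref{eq:exp0}, and using $\frac12-\frac1{2N}=a$, we get
\[
\Gamma=nA\sigma^2\big(1+\Lambda\sigma+O(tR)\big),\qquad\Lambda=\frac\tau A\,a+\frac{b\rho}A\,a\Big(\frac43-v\Big).
\]
The last factor of $\Gamma$ stays close to $1$ on the arc. At $\vartheta=0$, $\Gamma$ is positive. At $\vartheta=\pi/2$, we have $\re v\le1$, so $\re\Lambda\ge a/3\ge1/9$. For small $t$, the last factor has positive imaginary part there.

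The continuous argument of $\Gamma$ along the arc thus starts at $0$ and ends above $\pi$. So $\Gamma$ is a negative real number at some point of the arc. Since $nAR^2=t^2L$, its modulus lies in $[t^2L/2,\,2t^2L]\subset[2\mu,L]$. This is a contradiction.

\section{Proof of Theorem \ref{thm:fix} and Corollary \ref{cor:batch}}\label{app:fix}
\subsection{A Lyapunov Identity}
In Algorithm \ref{alg:e}, $z^k=\frac1N\sum_{l=1}^Nx_{k-l}$. Define
\[
y_i^k=\frac1N\sum_{l<k}x_l-\sum_{l<k,\ i_l=i}x_l,\qquad\text{so that}\qquad\sum_iy_i^k=0 .
\]
Summing step 5 over the visits to agent $i_k$ gives $\lambda_{i_k}^{k+1}=\rho(y_{i_k}^k-x_k)$. Hence
\begin{equation}\label{eq:y}
y_{i_k}^k=g_k/\rho+x_k-bz^k .
\end{equation}
Let $\tilde x_k=x_k-\theta^*$ for $k\ge-N$. For $k\ge0$, let $\tilde z^k=z^k-\theta^*$ and $\tilde g_k=g_k-g_{i_k}^*$. Set
\[
e_i^k=y_i^k-\frac{g_i^*}\rho-\Big(a-\frac{(i-k)\bmod N}N\Big)\theta^* .
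\]
Using $a+b=1$ and $\sum_ig_i^*=0$, we obtain
\begin{equation}\label{eq:e}
\sum_ie_i^k=0,\qquad e_i^{k+1}=e_i^k+\Big(\frac1N-\mathbf 1_{\{i=i_k\}}\Big)\tilde x_k,\qquad e_{i_k}^k=\frac{\tilde g_k}\rho+\tilde x_k-b\tilde z^k .
\end{equation}
It follows that
\[
\sum_i\big(\norm{e_i^{k+1}}^2-\norm{e_i^k}^2\big)=-2\langle e_{i_k}^k,\tilde x_k\rangle+2a\norm{\tilde x_k}^2=-\frac2\rho\langle\tilde g_k,\tilde x_k\rangle+2b\langle\tilde z^k-\tilde x_k,\tilde x_k\rangle .
\]
Let $Q_k=\sum_{l=1}^N\frac{N+1-l}N\norm{\tilde x_{k-l}}^2$. Then
\[
2\langle\tilde z^k-\tilde x_k,\tilde x_k\rangle=\frac1N\sum_{l=1}^N\big(\norm{\tilde x_{k-l}}^2-\norm{\tilde x_k}^2-\norm{x_k-x_{k-l}}^2\big)=Q_k-Q_{k+1}-\frac1N\sum_{l=1}^N\norm{x_k-x_{k-l}}^2 .
\]
So the Lyapunov function $V_k=\sum_i\norm{e_i^k}^2+bQ_k$ satisfies
\begin{equation}\label{eq:V}
V_k-V_{k+1}=\frac2\rho\langle\tilde g_k,\tilde x_k\rangle+\frac bN\sum_{l=1}^N\norm{x_k-x_{k-l}}^2 .
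\end{equation}
Since $|a-i/N|\le1/2$ and $bQ_0=b^2N\norm{\theta^*}^2\le\frac N2\norm{\theta^*}^2$, we also have
\begin{equation}\label{eq:V0}
V_0\le N\norm{\theta^*}^2+\frac2{\rho^2}\sum_i\norm{g_i^*}^2 .
\end{equation}

\subsection{Convex Losses}
By convexity,
\[
\langle\tilde g_k,\tilde x_k\rangle\ge f_{i_k}(x_k)-f_{i_k}(\theta^*)-\langle g_{i_k}^*,\tilde x_k\rangle\ge0 .
\]
By Jensen's inequality, the last term of \eqref{eq:V} is at least $\frac12\norm{x_k-z^k}^2$. Summing \eqref{eq:V} and using \eqref{eq:V0} gives the bound in part (i).

The sequence $V_k$ is nonincreasing, so $x_k$ and $g_k$ are bounded. By \eqref{eq:V}, $x_k-x_{k-1}\to0$. Choose a subsequence of multiples $k$ of $N$ on which $x_k\to\bar\theta$ and $g_{k+i}\to\bar g_i$ for $0\le i<N$. Subdifferentials have closed graphs, so $\bar g_i\in\partial f_i(\bar\theta)$. By \eqref{eq:y}, along this subsequence,
\[
y_i^k=y_i^{k+i}-\frac1N\sum_{l=k}^{k+i-1}x_l\ \longrightarrow\ \frac{\bar g_i}\rho+\Big(a-\frac iN\Big)\bar\theta .
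\]
Summing over $i$ gives $\sum_i\bar g_i=0$, so $\bar\theta$ solves \eqref{eq:p}. The function $V_k$ built from $(\bar\theta,\bar g_i)$ is nonincreasing and tends to zero along the subsequence. Hence it tends to zero, and $x_k\to\bar\theta$.

\subsection{Linear Rate}
For $0\le d<N$, equation \eqref{eq:e} gives
\[
e_{i_{k+d}}^k=\frac{\tilde g_{k+d}}\rho+\tilde x_{k+d}-b\tilde z^{k+d}-\frac1N\sum_{l=k}^{k+d-1}\tilde x_l .
\]
Put $\Phi_l=\norm{\tilde x_l}^2+\norm{\tilde g_l}^2/\rho^2$. By Cauchy--Schwarz, each of the last two terms has squared norm at most $\frac1N\sum_{l=k-N}^{k+N-1}\norm{\tilde x_l}^2$. Summing over $d$, we obtain
\begin{equation}\label{eq:obs}
V_k\le C\sum_{l=k-N}^{k+N-1}\Phi_l,\qquad k\ge N .
\end{equation}
By \eqref{eq:alpha} and \eqref{eq:V}, $\alpha\Phi_l\le V_l-V_{l+1}$. Thus $V_{k+N}\le V_k\le(C/\alpha)(V_{k-N}-V_{k+N})$. So $V_k$ shrinks by a factor $1+\alpha/C$ every two rounds. Since $V_{k+1}\ge b\norm{\tilde x_k}^2$, this proves part (ii).

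\subsection{Mini-Batches}
Let $g_k$ now be the gradient of the mini-batch loss at $x_k$. The relations \eqref{eq:V}--\eqref{eq:obs} are algebraic and remain valid. Let $n_k$ be the gradient of the same loss at $\theta^*$, minus $g_{i_k}^*$. Then $\mathbb E\norm{n_k}^2\le\varsigma^2/M$. Applying \eqref{eq:coco} to this loss gives
\[
\langle\tilde g_k,\tilde x_k\rangle\ge\frac\mu2\norm{\tilde x_k}^2+\frac{\norm{\tilde g_k-n_k}^2}{2L}-\norm{n_k}\norm{\tilde x_k}\ge\frac\mu4\norm{\tilde x_k}^2+\frac{\norm{\tilde g_k}^2}{4L}-\frac2\mu\norm{n_k}^2 .
\]
Hence $\mathbb EV_{k+1}\le\mathbb EV_k-\frac\alpha2\mathbb E\Phi_k+\nu$, where $\nu=4\varsigma^2/(\rho\mu M)$. Together with \eqref{eq:obs}, this gives
\[
\mathbb EV_{k+N}-N\nu\le\mathbb EV_k\le\frac C\alpha\big(\mathbb EV_{k-N}-\mathbb EV_{k+N}+2N\nu\big).
\]
Iterating, we obtain $\mathbb EV_k\le Ce^{-c\alpha k/N}V_0+CN\nu/\alpha$ for all $k\ge0$. For $\rho=\sqrt{\mu L}$, we have $\alpha=\kappa^{-1/2}$ and $\nu/\alpha=4\varsigma^2/(\mu^2M)$. Finally,
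\[
\sum_i\norm{\theta_i^k-\theta^*}^2\le2\big(Q_k+Q_{k-\lceil N/2\rceil}\big)\le4\big(V_k+V_{k-\lceil N/2\rceil}\big).
\]
Corollary \ref{cor:batch} now follows from \eqref{eq:V0}.

\end{document}
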